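# Approximating Balanced Graph Partitions from Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partitions of a connected graph with positive integer node weights into exactly $k\ge2$ connected parts, where $k$ is part of the input. Known algorithms for general graphs bound either the heaviest or the lightest part. We bound both with a single partition. If some partition has all its weights in $[L,U]$, we find in polynomial time one with all its weights in $[L/\alpha,\alpha U]$, where $\alpha=2-\frac1{k+2}$. The min-max and max-min problems are special cases. We also find a partition in which the ratio of the heaviest to the lightest part is at most $2\rho^*+1$, where $\rho^*$ is the optimal ratio. This is a 3-approximation, and no factor below 2 is possible unless P = NP. The algorithms apply to edge partitions as well.

## 1 Introduction

When a network is divided into districts or work areas, the parts should be connected, and none should be too heavy or too light. Approximation algorithms have treated the two weight requirements separately. The min-max version of the *connected-vertex-partition problem* (CVP) minimizes the heaviest of $k$ connected parts, and the max-min version maximizes the lightest. The *connected-edge-partition problem* (CEP) is the analogue for edge sets.

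Borndörfer, Elijazyfer, and Schwartz [BES19] approximate each version of the CVP within the maximum degree $\Delta$ of a spanning tree, and each version of the CEP within 2. Their max-min results need a bound on the largest weight. Casel et al. [Cas+21] later obtained the factor 3 for each version of the CVP. These algorithms return different partitions for the two objectives, and a guarantee for one objective says nothing about the other.

We approximate both requirements at once, losing a factor less than 2 on each side. If a connected $k$-partition with weights in $[L,U]$ exists, we compute one with weights in $[L/\alpha,\alpha U]$, where $\alpha=2-\frac1{k+2}$. The number of parts is exactly $k$, and we assume nothing about degrees or the largest weight. Moreover, the two losses cannot both be close to 2. This yields a 3-approximation for the ratio of the heaviest to the lightest part. We know of no published guarantee on general graphs for the two-sided problem or for the ratio. Table 1 gives an overview.

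Table 1: Polynomial-time guarantees for the CVP on general graphs, with $k\ge2$ part of the input.

| | [BES19] | [Cas+21] | this paper |
|---|---|---|---|
| weights in $[L,U]$, if feasible | – | – | weights in $[L/\alpha,\alpha U]$ |
| heaviest/lightest ratio | – | – | $2\rho^*+1\le3\rho^*$ |
| min-max | $\Delta$ | $3$ | $\alpha<2$ |
| max-min | $\Delta$, if $w_{\max}\le\frac{w(V)}{\Delta k}$ | $3$ | $\alpha<2$ |

The main difficulty is to obtain exactly $k$ parts without giving up either bound. We resolve it with two exchange lemmas, which raise and lower the number of parts within a fixed weight range. Their inputs come from one graph decomposition, computed at several weight scales. This decomposition combines separator nodes supplied by a flow, as in [Cas+21], with the blossom shrinking of Edmonds [Edm65].

Section 2 defines the problems and reviews earlier work. Section 3 contains the exchange lemmas, the decomposition, and the algorithm. Section 4 treats edge partitions.

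## 2 Problem formulation

**Problem formulation.** An instance $(G,w,k)$ consists of a connected graph $G=(V,E)$, positive integer node weights $w$ given in binary, and an integer $2\le k\le|V|$. We write $w(X)=\sum_{v\in X}w(v)$. A node set is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets are *adjacent* if an edge joins them.

A *partition* always means a partition of $V$ into connected sets, and a *$k$-partition* has exactly $k$ parts. For a partition $\mathcal P$, let $\min\mathcal P$ and $\max\mathcal P$ be the smallest and largest weight of a part, and let $\rho(\mathcal P)=\max\mathcal P/\min\mathcal P$. An *$[L,U]$-partition* has all its weights in $[L,U]$. A *$\lambda$-packing* is a family of disjoint connected sets, each of weight at least $\lambda$.

The *two-sided CVP* asks for an $[L,U]$-partition with $k$ parts. The *min-ratio CVP* asks for a $k$-partition minimizing $\rho$, and we denote its optimum by $\rho^*$.

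It matters that $L$ and $U$ are attained by the same partition, because the two separate optima cannot be approximated simultaneously. Let $q\ge2$ and $k=q^4$. Take a star with $k$ leaves and unit weights, and join its center to an end of a path of $k$ nodes of weight $q^2$. The max-min optimum is at least $q^2$. The min-max optimum is at most $q^3+2$, as we can cut the path into $q^3$ equal segments and isolate $k-q^3-1$ leaves. However, every partition either isolates a leaf of the star or has a part heavier than $q^4$. So it loses a factor of at least $q/2$ in one of the objectives.

**Related work.** The best published factor for the min-max and max-min CVP on general graphs is 3 [Cas+21]. It rests on the balanced crown decomposition, which separates light components from a remainder that has a partition with weights in $[\lambda,3\lambda)$. For $k=2$ and $k=3$, one-sided factors better than our $\alpha$ are known; see [Chl96] and the account in [Che+19]. The max-min CVP has no approximation below $6/5$ unless P = NP [CSW07].

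Borndörfer et al. [Bor+21] give $(c-1)$-approximations for each objective on $K_{1,c}$-free graphs, and hence 2-approximations for the CEP with arbitrary weights. They also have a two-sided result for $k$-connected graphs in which no node is heavier than $w(V)/k$. There, all parts can be kept within a factor of about 3 of the average.

The exact two-sided problem is polynomially solvable on paths [LPS93], trees [Ito+12], and cactus graphs [BS20]. It is NP-hard on series-parallel graphs and has pseudo-polynomial algorithms for bounded tree-width [IZN06]. For edge partitions, Chu, Wu, and Chao [CWC13] achieve $\rho\le2$ if no edge carries more than a $\frac1{2k}$ fraction of the total weight.

## 3 Approximating the two-sided CVP

This section proves our main result.

**Theorem 1.** *Let $(G,w,k)$ be an instance, let $L\le U$ be positive integers, and let $\alpha=2-\frac1{k+2}$. In polynomial time one can either correctly report that there is no $[L,U]$-partition with $k$ parts, or find a $k$-partition $\mathcal P$ with*
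$$\min\mathcal P\ge\frac L\alpha,\qquad\max\mathcal P\le\alpha U,\qquad\rho(\mathcal P)\le\max\Big\{3,\ \alpha\frac UL+1\Big\}.$$

### 3.1 A general scheme for fixing the number of parts

Both exchange lemmas work relative to a reference partition. An edge is *inner* if its ends lie in the same part of the reference partition, and *crossing* otherwise. The first lemma raises the number of parts.

**Lemma 2.** *Let $\mu>0$. Suppose we are given a partition $\mathcal P$ with at most $k$ parts and $\min\mathcal P\ge\mu$, and a $\mu$-packing of $k$ sets. Then we can find in polynomial time a $k$-partition with all weights in $[\mu,\max\{2\mu,\max\mathcal P\}]$.*

*Proof.* The reference partition is $\mathcal P$. We maintain a spanning subgraph $G'$ that contains all inner edges, together with a $\mu$-packing of $k$ sets in $G'$. Initially $G'=G$.

In each round, grow the sets of the packing along edges of $G'$ until they cover every component of $G'$ that they meet. Every other component contains a part of $\mathcal P$, so it weighs at least $\mu$, and we add it as a further set. This gives a partition $\mathcal Q$ with at least $k$ parts, each connected in $G'$ and of weight at least $\mu$. Apply the first case that fits.

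1. If $G'$ has no crossing edge, then $\mathcal Q$ refines $\mathcal P$. Merge adjacent parts inside parts of $\mathcal P$ until $k$ remain, and stop.
2. If $|\mathcal Q|>k$, delete any crossing edge from $G'$. At most one part becomes disconnected, and we keep $k$ of the others.
3. If a part of weight at least $2\mu$ is not contained in a part of $\mathcal P$, take a spanning tree of it in $G'$. This tree has a crossing edge. Delete that edge from $G'$ and replace the part by the heavier of the two subtrees.
4. Otherwise return $\mathcal Q$.

Every round but the last deletes an edge. Each part of the output lies in a part of $\mathcal P$ or weighs less than $2\mu$. □

To lower the number of parts, we need a way of counting that anticipates later splits. For $\mu>0$ and $T\ge2\mu$ define
$$c_T(z)=\min\Big\{1,\frac z\mu\Big\}+\frac{\max\{0,\ z-T+\mu\}}{\mu}\qquad(z\ge0).$$
This function equals 1 on $[\mu,T-\mu]$, has slope $1/\mu$ elsewhere, and satisfies $c_T(T)=2$. The *charge* of a set $X$ is $c_T(w(X))$. The charge of a partition is the sum of the charges of its parts.

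**Lemma 3.** *Let $\mu>0$ and $T\ge2\mu$. Suppose we are given a $[\mu,T]$-partition $\mathcal D$ with any number of parts, and an arbitrary partition $\mathcal A$. Then we can find in polynomial time a $[\mu,T]$-partition whose number of parts is at most the charge of $\mathcal A$.*

*Proof.* The reference partition is $\mathcal D$. Start with a spanning forest whose components are the parts of $\mathcal A$, and apply the following operations as long as possible.

If a component has weight $z<\mu$, it contains no whole part of $\mathcal D$, so an inner edge leaves it. Add this edge to the forest. The charge does not increase, since $c_T(y+z)\le c_T(y)+z/\mu=c_T(y)+c_T(z)$.

If a component is heavier than $T$, it is not contained in a part of $\mathcal D$, so its tree has a crossing edge. Delete this edge, and let $y\ge z$ be the weights of the two pieces. If $y\ge T-\mu$, then $c_T(y+z)=c_T(y)+z/\mu\ge c_T(y)+c_T(z)$. Otherwise $c_T(y)+c_T(z)\le2<c_T(y+z)$. Again the charge does not increase.

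Crossing edges are never added, so there are fewer than $|V|$ deletions and hence fewer than $2|V|$ additions. At the end every component has weight in $[\mu,T]$ and therefore charge at least 1. □

It remains to construct three objects: a packing of $k$ sets, a partition in the right weight range with any number of parts, and a partition of charge less than $k+1$.

### 3.2 A decomposition into cores and blossoms

Fix a rational $\lambda>0$. A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. Such a graph is connected, and a single node is an example. We use two standard facts.

- **(F1)** The union of two factor-critical graphs with exactly one common node is factor-critical.
- **(F2)** Suppose the nodes of a graph are divided into an odd number of cyclically ordered classes, each inducing a factor-critical graph, and consecutive classes are adjacent. Then the graph is factor-critical.

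For (F1), match one graph without the deleted node and the other without the common node. For (F2), pair up the classes that avoid the deleted node along the cycle, using one edge per pair, and complete the matching inside each class.

**Definition 4.** A *blossom* of *rank* $r(B)\ge0$ is a set $B\subseteq V$ divided into $2r(B)+1$ connected *cells*, such that

i) every cell weighs less than $\lambda$,

ii) the adjacency graph of the cells is factor-critical,

iii) the *surplus* $s(B)=w(B)-2\lambda r(B)$ is nonnegative.

A blossom of rank 0 is called *small*; its surplus is its weight. By i) we have $s(B)<\lambda$, and
$$\text{any }j\ge1\text{ cells of }B\text{ together weigh at least }s(B)+(j-1)\lambda.\tag{1}$$
To *release* a cell means to match the other cells of its blossom into $r(B)$ adjacent *pairs*. Any cell can be released. By (1), the released cell weighs at least $s(B)$, and each pair is a connected set with weight in $[\lambda,2\lambda)$.

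**Definition 5.** A *configuration* divides $V$ into blossoms and connected sets called *cores*. It also has a flow $x(B,S)\ge0$ from each blossom $B$ to each core $S$, which is zero unless $B$ and $S$ are adjacent. The *load* of $S$ is $\ell(S)=w(S)+\sum_Bx(B,S)$, and $S$ is *full* if $\ell(S)\ge2\lambda$. We require that

i) $\sum_Sx(B,S)\le s(B)$ for every blossom $B$,

ii) $\ell(S)\le2\lambda$, unless $S$ is a single node heavier than $2\lambda$ that receives no flow,

iii) every core is full or weighs at least $\lambda$.

The *value* of the configuration is the number of cores plus the sum of the ranks.

The *support* is the bipartite graph on blossoms and cores whose edges are the pairs with $x(B,S)>0$. We can make it a forest by alternately raising and lowering $x$ along a cycle until an edge vanishes, and repeating. This preserves the load of every core and the outflow of every blossom.

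To *give* a blossom to an adjacent core $S$ means to release a cell adjacent to $S$ and attach this cell to $S$.

**Lemma 6.** *Consider a configuration of value $m$. Give each blossom to at most one of its support neighbors, so that each core is given all but at most one of its support neighbors. Release an arbitrary cell in each remaining blossom. Then the cores with their attached cells, together with all pairs, form a $\lambda$-packing of $m$ sets.*

*Proof.* Only a core lighter than $\lambda$ needs an argument, and such a core $S$ is full. A cell attached from $B$ weighs at least $s(B)\ge x(B,S)$. The one neighbor that may be missing contributes less than $\lambda$ to $\ell(S)\ge2\lambda$. □

If the support is a forest, we can root each tree anywhere and give every non-root blossom to its parent. Then Lemma 6 applies, and the released cells of root blossoms remain unused.

**Proposition 7.** *In polynomial time one can compute a configuration whose support is a forest, a set $H$ of nodes each forming a core by itself, and a family of blossoms called* outer, *with the following properties. Let $R$ be the set of nodes that lie neither in $H$ nor in an outer blossom.*

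*a) Every outer blossom is a component of $G-H$.*

*b) There is no flow between $R$ and $V\setminus R$.*

*c) Every core $S\subseteq R$ has $\ell(S)\le2\lambda$, and every blossom $B\subseteq R$ has $\sum_Sx(B,S)=s(B)$.*

*Proof.* We first show how to *start* from any $\lambda$-packing. While one of its sets has at least two nodes and weight at least $2\lambda$, delete an edge from a spanning tree of that set and keep the heavier side. The resulting sets become cores, and so does each uncovered node of weight at least $\lambda$. Each other node becomes a small blossom, and $x=0$. The value is at least the size of the packing.

We start from the empty packing. Whenever we find a $\lambda$-packing larger than the current value, we *restart* from it. By Lemma 6 the value never exceeds $|V|$, so there are at most $|V|$ restarts.

Between restarts we work in rounds. A round first augments $x$ to a maximum flow, where $B$ has supply $s(B)$, $S$ has capacity $\max\{0,2\lambda-w(S)\}$, and adjacent pairs have unbounded capacity. Augmenting paths decrease no load, so we keep a configuration. The round then makes the support a forest and performs one of the following two steps, if possible.

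*Step A: some full core $S$ has at least two nodes.* Then $\ell(S)=2\lambda$. Root the support tree of $S$ at $S$. For each support neighbor $B$ of $S$, fix an edge from its released cell to a node $v_B\in S$. The numbers
$$t(v)=w(v)+\sum_{B:\,v_B=v}x(B,S)\qquad(v\in S)$$
sum to $2\lambda$. A spanning tree of $S$ has at least two leaves, so some leaf $u$ has $t(u)\le\lambda$.

Let $K$ consist of $u$ and the released cells of the blossoms with $v_B=u$. The set $S\setminus\{u\}$ together with the other attached cells is connected and weighs at least $2\lambda-t(u)\ge\lambda$. So if $w(K)\ge\lambda$, we have split one set of the packing from Lemma 6 into two, and we restart.

Otherwise, merge $u$ and the blossoms with $v_B=u$ into a set $B^*$. Its cells are $K$ and the unreleased cells of these blossoms. By (F1) it is a blossom, with rank $\sum r(B)$ and surplus $w(u)+\sum s(B)$, where the sums run over the merged blossoms. Replace $S$ by $S\setminus\{u\}$. Let $B^*$ send $t(u)$ to this core and inherit the flows of the merged blossoms to all other cores. The outflow of $B^*$ is at most its surplus, and all loads are unchanged.

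*Step B: two blossoms $B\ne B'$ have adjacent cells $C\subseteq B$ and $C'\subseteq B'$.* If $w(C\cup C')<\lambda$, merge the two blossoms and make $C\cup C'$ one cell. By (F1) the result is a blossom. Ranks, surpluses, and flows add up.

Now let $w(C\cup C')\ge\lambda$. If $B$ and $B'$ lie in different support trees, root these trees at $B$ and $B'$, and release $C$ and $C'$. Then $C\cup C'$ extends the packing of Lemma 6, and we restart.

Otherwise the support contains a path $B=B_0,S_1,B_1,\dots,S_p,B_p=B'$. Give every blossom of this tree that is off the path to its neighbor in the direction of the path. Root the other trees arbitrarily. Let $K_i$ be $S_i$ together with the cells now attached to it.

Suppose $w(K_i)\ge\lambda$ for some $i$. Give $B_j$ to $S_j$ for $1\le j<i$, and give $B_{j-1}$ to $S_j$ for $i<j\le p$. Every core other than $S_i$ misses at most one support neighbor, and $K_i$ is already heavy enough. So we get a packing as in Lemma 6, in which neither $B$ nor $B'$ has been given away. We add $C\cup C'$ and restart.

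In the remaining case all $K_i$ weigh less than $\lambda$. Hence every $S_i$ is full, with $\ell(S_i)=2\lambda$. Let $\mathcal N$ be the set of all support neighbors of $S_1,\dots,S_p$. Merge these cores and the blossoms of $\mathcal N$ into a set $B^*$. Its cells are $K_1,\dots,K_p$ and all cells of blossoms in $\mathcal N$ that lie in no $K_i$.

By (F1), $K_i$ and the unreleased cells of the off-path neighbors of $S_i$ induce a factor-critical graph. These $p$ graphs and the cell graphs of $B_0,\dots,B_p$ are arranged in an odd cycle, closed by the edge between $C$ and $C'$. By (F2), the cell graph of $B^*$ is factor-critical. The rank of $B^*$ is $p+\sum_{N\in\mathcal N}r(N)$, so
$$s(B^*)=\sum_{N\in\mathcal N}s(N)+\sum_{i=1}^p\big(w(S_i)-2\lambda\big)=\sum_{N\in\mathcal N}\Big(s(N)-\sum_{i=1}^px(N,S_i)\Big).$$
This is at least the total flow from $\mathcal N$ to the remaining cores, and in particular it is nonnegative. Thus $B^*$ is a blossom and can inherit these flows.

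*Termination.* A step without a restart yields a configuration of the same value. It strictly decreases the number of blossoms plus twice the number of nodes in cores. So there are $O(|V|)$ rounds between restarts. After scaling by the denominator of $\lambda$, all flows are integers bounded by the total weight. The running time is therefore polynomial.

At the end, $x$ is a maximum flow, no two blossoms are adjacent, and every full core is a single node. Mark every blossom whose outflow is less than its surplus. Then repeatedly mark all cores adjacent to a marked blossom and all support neighbors of a marked core. Every marked core is full, since otherwise there would be an augmenting path. Hence it is a single node.

Let $H$ consist of the marked cores and all nodes heavier than $2\lambda$. The latter are cores by themselves and receive no flow. Let the outer blossoms be the marked ones. All neighbors of a marked blossom lie in marked cores, which gives a). The two ends of a support edge are both marked or both unmarked, which gives b). Property c) follows from the initial marking and the choice of $H$. □

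We call this structure a *$\lambda$-decomposition*. Properties b) and c) imply
$$w(R)=\sum_{S\subseteq R}\ell(S)+2\lambda\sum_{B\subseteq R}r(B).\tag{2}$$

### 3.3 Packings and partitions from the decomposition

We begin with the packing.

**Proposition 8.** *If $G$ has an $L$-packing of $k$ sets and $\lambda\le L/(2-\frac1k)$, then a $\lambda$-packing of $k$ sets can be found in polynomial time.*

*Proof.* By Lemma 6 it suffices to show that a $\lambda$-decomposition has value $m\ge k$. Suppose $m<k$. Let $Z$ be either $R$ or an outer blossom, and let $m_Z$ be its contribution to the value. By (2) or by Definition 4, respectively, and since $m_Z+1\le k$,
$$w(Z)<(2m_Z+1)\lambda\le\Big(2-\frac1k\Big)(m_Z+1)\lambda\le(m_Z+1)L.$$
So $Z$ contains at most $m_Z$ sets of the $L$-packing. By Proposition 7 a), every connected set that avoids $H$ lies in one such $Z$. The $L$-packing therefore has at most $|H|+\sum_Zm_Z=m$ sets, a contradiction. □

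For the two partitions we use the following result of Shmoys and Tardos [ST93], which extends [LST90].

> **Rounding theorem.** Consider jobs, machines with capacities, and a set of allowed job–machine pairs, each with a cost and a size in $[0,\lambda]$. Suppose all jobs can be assigned fractionally along allowed pairs, within the capacities and at total cost at most $\Gamma$. Then one can find in polynomial time an integral assignment along allowed pairs that has cost at most $\Gamma$ and exceeds each capacity by at most $\lambda$.

Our jobs will be small blossoms, and the core that a blossom is assigned to will be called its *home*. The next lemma supplies fractional assignments. The one after it restores the lower bounds, which the rounding ignores. Both refer to a fixed $\lambda$-decomposition.

**Lemma 9.** *Let $\mathcal P^*$ be a partition with $\max\mathcal P^*\le U$. The small outer blossoms that contain no part of $\mathcal P^*$ can be assigned fractionally to adjacent nodes of $H$ so that each $h\in H$ receives weight at most $U-w(h)$.*

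*Proof.* Let $v$ lie in such a blossom $B$. The part of $\mathcal P^*$ containing $v$ has a path from $v$ that leaves $B$. Its first node $h$ outside $B$ lies in $H$ and is adjacent to $B$. Assign the amount $w(v)$ to $h$. Each $h$ receives weight only from other nodes of its own part. □

**Lemma 10.** *Suppose some small blossoms have an adjacent core as their home. Let $W(S)$ be $w(S)$ plus the weight of all blossoms with home $S$. In polynomial time we can release one cell in each blossom and attach some of these cells to adjacent cores, such that*

*i) every blossom that has a home is attached to some core,*

*ii) every attached cell is at its home or at a support neighbor of its blossom,*

*iii) every core $S$ together with its attached cells has weight in $[\lambda,\max\{2\lambda,W(S)\}]$.*

*Proof.* Root the support and attach cells as in Lemma 6. Attach every unattached blossom that has a home to that home. Now suppose a core with its cells weighs more than $2\lambda$ and holds a cell that is not at home there. Detach this cell, and attach it to its home if it has one. The core with its remaining cells still weighs more than $\lambda$. Repeat as long as possible. Each cell is detached at most once, and at the end iii) holds. □

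**Proposition 11.** *If $G$ has an $[L,U]$-partition and $\lambda\le L$, then a $[\lambda,\max\{3\lambda,U+\lambda\}]$-partition can be found in polynomial time.*

*Proof.* Compute a $\lambda$-decomposition. The jobs are all small blossoms, with their weights as sizes and zero costs. The machines are the cores, where $S$ has capacity $\max\{2\lambda,U\}-w(S)$. Adjacent pairs are allowed.

A fractional assignment exists. Inside $R$ it is given by $x$. Outside $R$ it is given by Lemma 9, because a small blossom weighs less than $L$ and so contains no part of the $[L,U]$-partition. The rounding theorem provides homes with $W(S)\le\max\{3\lambda,U+\lambda\}$.

Apply Lemma 10. The parts are the pairs and the cores with their attached cells. A released cell that remains unattached belongs to a blossom of positive rank. We add it to an adjacent pair of that blossom, which then weighs less than $3\lambda$. □

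**Proposition 12.** *Suppose $G$ has a $k$-partition $\mathcal P^*$ with $\max\mathcal P^*\le U$. Let $U/2\le\lambda\le U$, let $T=U+\lambda$, and let $0<\mu\le T/3$. Then a partition of charge at most $kU/\lambda$, measured by $c_T$, can be found in polynomial time.*

*Proof.* The assumptions give $\mu\le\lambda$ and $2\lambda\le T$. For $T'\in\{2\lambda,T\}$, the function $c_{T'}$ is convex on $[\lambda,T']$ and has values 1 and 2 at the ends. Hence
$$c_{T'}(z)\le1\quad(z\le\lambda),\qquad c_{T'}(z)\le z/\lambda\quad(\lambda\le z\le T').\tag{3}$$
Compute a $\lambda$-decomposition. We first treat a single blossom, then $V\setminus R$, and finally $R$.

*A blossom $B$ of positive rank can be divided into connected sets of total charge at most $w(B)/\lambda$.* Release a heaviest cell, of weight $y$, and take this cell and the pairs as the sets. Choose one pair, of weight $z$. By (3) it suffices to show $1+c_T(z)\le(y+z)/\lambda$.

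If $z\le T-\mu$, the left side is 2, and $y+z\ge2\lambda$ by (1). Otherwise we use $z<T$, $\mu\le T/3$, and $z\le2y$ to get
$$1+c_T(z)=3-\frac{T-z}\mu\le\frac{3z}T\le\frac{3z}{2\lambda}\le\frac{y+z}\lambda.$$

*The set $V\setminus R$.* The jobs are the small outer blossoms. Each $h\in H$ is a machine of capacity $U-w(h)$ that accepts an adjacent job $B$ with size $w(B)$ and cost 0. One extra machine accepts every job $B$ with size 0 and cost $U-w(B)$.

Put the jobs that contain a part of $\mathcal P^*$ on the extra machine, and assign the others by Lemma 9. This fractional assignment costs at most
$$\sum_{P\in\mathcal P^*}\big(U-w(P)\big)=kU-w(V).$$
The rounding theorem yields an integral assignment within the same cost bound. Jobs on the extra machine get no home. The others get homes with $W(\{h\})\le U+\lambda=T$.

Apply Lemma 10 and keep only the result on $V\setminus R$. By ii) and Proposition 7 b), no cell is attached across the boundary of $R$. We form parts as follows.

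- Each node of $H$ with its attached cells is a part, and so is each pair of a blossom whose released cell is attached. These parts have weights in $[\lambda,T]$, so (3) applies.
- A blossom of positive rank whose released cell is unattached is divided as above.
- An unattached small blossom $B$ is a part by itself. It was put on the extra machine, and its charge is at most $1\le\big(w(B)+(U-w(B))\big)/\lambda$.

The total charge on $V\setminus R$ is therefore at most
$$\frac{w(V\setminus R)+kU-w(V)}\lambda=\frac{kU-w(R)}\lambda.\tag{4}$$

*The set $R$.* It remains to divide $R$ at a charge of at most $w(R)/\lambda$.

Suppose a support tree in $R$ contains two cores that are not full. Shift flow along the path between them, lowering the load of the first and raising that of the second, until a support edge vanishes or the second is full. All other loads and all outflows are unchanged. The first core weighs at least $\lambda$ by itself, so we keep a configuration. Each shift reduces the number of support edges plus the number of cores that are not full. We may therefore assume that each tree has at most one core that is not full.

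A tree without any core is a single blossom of surplus 0. It has positive rank and is divided as above. Root every other tree at a core, choosing the one that is not full if there is one. Then all non-root cores have load $2\lambda$, and the root has load in $[\lambda,2\lambda]$.

Fix such a tree. We bound charges by the function $c=c_{2\lambda}\ge c_T$. Put $g(d)=\min\{1,d/\mu\}$. Then $g$ is subadditive, and
$$c(2\lambda-d)=2-g(d)\qquad(0\le d\le\lambda).\tag{5}$$
In each blossom $B$ of the tree, release a cell $C_B$ adjacent to its parent $S_B$. Define *deficits* $d\in[0,\lambda]$ as follows:

- a pair $X$ has $d(X)=2\lambda-w(X)$;
- a core $S$ with parent $B$ has $d(S)=x(B,S)$;
- the root has deficit 0.

The deficits of the pairs of $B$ sum to $w(C_B)-s(B)$, and $B$ sends out its entire surplus. Hence
$$e(B):=w(C_B)-x(B,S_B)=\sum_{X\text{ pair of }B}d(X)+\sum_{S\text{ child of }B}d(S).\tag{6}$$
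Attach $C_B$ to $S_B$ if $e(B)<\mu$, and otherwise make $C_B$ a part by itself. The other parts are the pairs and the cores with their attached cells.

The part of a core $S$ weighs at most $\ell(S)-d(S)+\sum e(B)$, where the sum runs over the blossoms whose cells are attached to $S$. As $c$ is nondecreasing with slope at most $1/\mu$, this part has charge at most $c(\ell(S)-d(S))+\sum g(e(B))$. A cell $C_B$ that stands alone has charge at most $1=g(e(B))$.

Let $S_0$ be the root, and let $Y$ range over all pairs and non-root cores of the tree. By (5), the charge of the tree is at most
$$c(\ell(S_0))+\sum_Y\big(2-g(d(Y))\big)+\sum_Bg(e(B)).$$
By (6) and subadditivity, $\sum_Bg(e(B))\le\sum_Yg(d(Y))$. With (3), the charge is thus at most $\ell(S_0)/\lambda+\sum_Y2$. As in (2), this equals the total weight of the cores and blossoms of the tree, divided by $\lambda$.

Summing over all trees gives at most $w(R)/\lambda$. Together with (4), this proves the claim. □

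### 3.4 The approximation algorithm

Let $\mathcal D(\lambda)$ denote the partition computed by Proposition 11. Algorithm 1 looks for a scale at which it has both a packing of $k$ sets and a partition with at most $k$ parts. It does not need $|\mathcal D(\lambda)|$ to be monotone in $\lambda$.

**Algorithm 1:** TwoSidedPartition$(G,w,k,L,U)$

1. Set $a\leftarrow L/\alpha$ and $b\leftarrow\min\{L,\alpha U/3\}$.
2. Compute an $a$-packing $\mathcal Q$ of $k$ sets by Proposition 8, and set $\mathcal P\leftarrow\mathcal D(b)$.
3. If $|\mathcal P|>k$:
   - let $\mathcal Q$ consist of $k$ parts of $\mathcal P$, and set $a\leftarrow b$;
   - compute $\mathcal A$ by Proposition 12 with $\lambda=(\alpha-1)U$, $T=\alpha U$, and $\mu=b$;
   - replace $\mathcal P$ by the result of Lemma 3 for $\mathcal D=\mathcal P$ and $\mathcal A$.
4. Otherwise, while $b-a\ge\frac13$:
   - set $\lambda\leftarrow(a+b)/2$;
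   - if $|\mathcal D(\lambda)|\ge k$, let $\mathcal Q$ consist of $k$ parts of $\mathcal D(\lambda)$ and set $a\leftarrow\lambda$;
   - if not, set $\mathcal P\leftarrow\mathcal D(\lambda)$ and $b\leftarrow\lambda$.
5. Return the result of Lemma 2 for $\mathcal P$, $\mathcal Q$, and $\mu=a$.

*Proof of Theorem 1.* If a subroutine fails or the output violates one of the stated bounds, we report that no $[L,U]$-partition with $k$ parts exists. We show that this does not happen when there is such a partition.

Since $\alpha\ge7/4$, we have $\alpha^2>3$, and so initially $a\le b\le L$. Proposition 8 applies in step 2 because $\alpha\ge2-\frac1k$. Afterwards $a$ never decreases and $b$ never increases. From $b\le\alpha U/3$ and $\alpha\ge3/2$ we have at all times
$$\max\{3b,\,U+b\}\le\alpha U.\tag{7}$$

Suppose step 3 is executed. By (7), $\mathcal D(b)$ is a $[b,\alpha U]$-partition. The value $\lambda=\frac{k+1}{k+2}U$ satisfies the assumptions of Proposition 12, so $\mathcal A$ has charge at most
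$$\frac{k(k+2)}{k+1}<k+1.$$
Lemma 3 thus gives a $[b,\alpha U]$-partition with at most $k$ parts. Lemma 2 turns it into one with exactly $k$ parts. We have $b\ge L/\alpha$, and the ratio is at most $\alpha U/b=\max\{\alpha U/L,3\}$.

Suppose step 4 is executed. Throughout the loop, $\mathcal Q$ is an $a$-packing of $k$ sets, and $\mathcal P$ is a $[b,\max\{3b,U+b\}]$-partition with at most $k$ parts. The loop ends after $O(1+\log L)$ iterations. By Lemma 2 and (7), the output is a $k$-partition with weights in
$$[a,\ \max\{3b,U+b\}]\subseteq[L/\alpha,\ \alpha U].$$
Let $z$ be its smallest weight. Then $b<z+\frac13$. All weights and $U$ are integers, so its largest weight is at most $\max\{3z,U+z\}$. Since $z\ge L/\alpha$, the ratio is at most $\max\{3,\alpha U/L+1\}$.

All parameters have polynomial encoding length, so the algorithm runs in polynomial time. □

The bounds $L$ and $U$ need not be known in advance.

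**Corollary 13.** *For every instance $(G,w,k)$, the following can be computed in polynomial time:*

*a) a list of $k$-partitions such that for every $k$-partition $\mathcal P^*$ some $\mathcal P$ in the list satisfies*
$$\min\mathcal P\ge\tfrac12\min\mathcal P^*,\qquad\max\mathcal P\le2\max\mathcal P^*,\qquad\rho(\mathcal P)\le2\rho(\mathcal P^*)+1;$$

*b) a $k$-partition of ratio at most $2\rho^*+1$, and hence a 3-approximation for the min-ratio CVP;*

*c) $\alpha$-approximations for the min-max CVP and for the max-min CVP.*

*Proof.* a) Let $\delta=\frac1{5(k+2)}$. Then $\alpha(1+\delta)^2\le2(1-\frac52\delta)(1+\frac52\delta)\le2$. Apply Theorem 1 to all pairs $L\le U$ of the form $L=\lceil(1+\delta)^i\rceil$ and $U=\lfloor(1+\delta)^j\rfloor$ with $0\le i,j\le\lceil\log_{1+\delta}w(V)\rceil$. One of these pairs satisfies
$$\frac{\min\mathcal P^*}{1+\delta}\le L\le\min\mathcal P^*,\qquad\max\mathcal P^*\le U\le(1+\delta)\max\mathcal P^*.$$
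Its output has all three properties, since $3\le2\rho(\mathcal P^*)+1$.

b) Take a member of the list with the smallest ratio.

c) For $L=1$, the algorithm succeeds whenever $U$ is at least the min-max optimum. Binary search therefore finds a successful $U$ that is at most this optimum. For the max-min CVP, fix $U=w(V)$ and search for $L$ in the same way. □

We close this section with a lower bound for the min-ratio CVP. It is NP-complete to decide whether a graph on $3k$ nodes can be partitioned into connected sets of three nodes [DF85]. With unit weights, a yes-instance has $\rho^*=1$. In a no-instance, every $k$-partition has a part with at most two nodes and a part with at least four, so $\rho^*\ge2$. Thus no factor below 2 is possible unless P = NP. The best possible factor lies between 2 and 3, and we leave its value open.

## 4 A two-sided approximation for CEP

Let $G$ be connected with positive integer edge weights, and let $2\le k\le|E|$. We use the reduction of [BES19]. A nonempty edge set forms a connected subgraph of $G$ exactly if it is a connected node set in the line graph of $G$. So the connected edge partitions of $G$ are the partitions of its line graph, with the same weights. Applying Theorem 1 and Corollary 13 to the line graph gives the following.

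**Corollary 14.** *Let $L\le U$ be positive integers and $\alpha=2-\frac1{k+2}$.*

*a) If $E$ can be partitioned into $k$ connected subgraphs with weights in $[L,U]$, then a partition of $E$ into exactly $k$ connected subgraphs with weights in $[L/\alpha,\alpha U]$ can be found in polynomial time.*

*b) The min-max CEP and the max-min CEP have polynomial-time $\alpha$-approximations, and the min-ratio CEP has a polynomial-time 3-approximation.*

No bound on the largest edge weight is needed. In contrast to the linear-time methods of [BES19] and [CWC13], however, our algorithm solves flow problems and linear programs.
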